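# A Short Proof of Consistency for Global Particle Filter Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-PFSO algorithm of Gerber and Douc tracks a sequence of probability distributions obtained by alternating Bayes updates with small Gaussian or Student's $t$ perturbations. Their main theorem states that this sequence concentrates on the maximizer of the expected log-likelihood, even if the model is misspecified and the parameter space is unbounded. We give a short and self-contained proof of this theorem. It rests on the observation that the odds against a ball around the maximizer satisfy a contracting random affine inequality, so that neither tests nor a preliminary bound on the tails of the distributions are needed. The proof also shows that four of the six original assumptions on the model, and three of the four conditions on the perturbations, can be dropped.

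## 1 Introduction

### 1.1 Set-up and problem formulation

Consider i.i.d. observations $(Y_t)_{t\ge1}$ with values in a measurable space $\mathsf Y$, a Borel set $\Theta\subseteq\mathbb R^d$ and a measurable function $(\theta,y)\mapsto f_\theta(y)\in[0,\infty)$ on $\Theta\times\mathsf Y$. We put $f_\theta\equiv0$ for $\theta\notin\Theta$. As in Gerber and Douc (2022), hereafter GD, the target
$$
\theta_\star=\operatorname*{argmax}_{\theta\in\Theta}\ell(\theta),\qquad \ell(\theta)=\mathbb E\{\log f_\theta(Y_1)\},
$$
is taken to be well-defined: $\ell$ has a finite maximum $\ell_\star$, attained only at $\theta_\star$.

To learn $\theta_\star$ online, GD run a particle filter that approximates a sequence $(\tilde\pi_t)_{t\ge1}$ of random probability distributions on $\Theta$. The method is justified by their Theorem 1, according to which $\tilde\pi_t$ converges weakly to the Dirac mass $\delta_{\{\theta_\star\}}$, in probability. Our aim is to prove this theorem simply.

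### 1.2 Contribution of the paper

The original proof relies on thirteen lemmas. It first shows that $\tilde\pi_t$ does not drift to infinity too quickly, and then applies a testing argument separately along three families of times.

The proof below uses three elementary lemmas: a covering of the parameter space, an estimate for a random walk, and a moment bound. The analysis of the drift to infinity is replaced by a scalar recursion, and the same moment bound serves at all times. Bounded and unbounded parameter spaces are treated together. Apart from textbook inequalities and convergence theorems, the only probabilistic result used is the strong law of large numbers.

### 1.3 Additional notation and outline of the paper

We write $B_r(x)$ for the open Euclidean ball with centre $x$ and radius $r$, and set $B_r=B_r(\theta_\star)$ and $V_r=\Theta\setminus B_r$. For a function $g$ on $\mathsf Y$, $\mathbb E(g)$ stands for $\mathbb E\{g(Y_1)\}$, and $g$ is called integrable if $\mathbb E|g|<\infty$. The statement "$\tilde\pi_t\Rightarrow\delta_{\{\theta_\star\}}$ in $\mathbb P$-probability" means that the Prohorov distance between the two measures tends to zero in probability. This distance is at most $\epsilon\vee\tilde\pi_t(V_\epsilon)$, so it suffices to show that $\tilde\pi_t(V_\epsilon)\to0$ in probability for every $\epsilon>0$. Statements of GD are numbered as in the arXiv version of their paper.

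Section 2 defines $(\tilde\pi_t)_{t\ge1}$, explains the argument and discusses earlier work. Section 3 contains the result, and Section 4 lists some remaining questions. The proof is in Appendix A.

## 2 Concentration through the odds

### 2.1 The sequence $(\tilde\pi_t)_{t\ge1}$

Fix $\nu\in(0,\infty)$, a positive definite $d\times d$ matrix $\Sigma$, positive numbers $h_t\to0$, and integers $1\le t_0<t_1<\cdots$ such that $n_p:=t_p-t_{p-1}\to\infty$. The perturbation applied at time $t$ has distribution
$$
\mu_t=\begin{cases}t_{d,\nu}(0,h_t^2\Sigma),& t\in\{t_0,t_1,\dots\},\\ \mathcal N_d(0,h_t^2\Sigma),&\text{otherwise,}\end{cases}
$$
where $t_{d,\nu}$ is the multivariate Student distribution with $\nu$ degrees of freedom. Starting from an absolutely continuous distribution $\tilde\pi_0$ on $\Theta$, define
$$
\tilde\pi_1(\mathrm d\theta)\propto f_\theta(Y_1)\tilde\pi_0(\mathrm d\theta),\qquad
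\tilde\pi_{t+1}(\mathrm d\theta)\propto f_\theta(Y_{t+1})(\mu_t*\tilde\pi_t)(\mathrm d\theta),\quad t\ge1. \tag{1}
$$
As in GD, it is understood that the normalizing constants in (1) are almost surely positive and finite. We call $\{t_{p-1}+1,\dots,t_p\}$ the $p$th *block*. Each block is entered by a Student step, and all the steps inside it are Gaussian.

### 2.2 The idea of the proof

Let $R_t=\tilde\pi_t(V_\epsilon)/\tilde\pi_t(B_\epsilon)$, and run (1) through a block of length $n$ without normalizing. The Gaussian steps hardly move the parameter. Informally, two things then happen, for some $\gamma>0$.

- The mass that ends in $V_\epsilon$ is at most about $e^{n(\ell_\star-2\gamma)}$, wherever it came from.
- The Student step, of scale $h$, moves a fraction at least of order $h^\nu$ of the mass of $B_\epsilon$ very close to $\theta_\star$. There it is multiplied by at least about $e^{n(\ell_\star-\gamma)}$.

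Since the mass of $B_\epsilon$ is $1/(1+R)$, taking the ratio suggests
$$
R_{t_p}\lesssim h_{t_{p-1}}^{-\nu}e^{-\gamma n_p}\,(1+R_{t_{p-1}}).
$$
This inequality is affine and its coefficient tends to zero, so it drives the odds to zero from any finite starting value. The only Student jumps it uses start and end in $B_\epsilon$. We therefore never need to know how far away the rest of the mass lies. The rigorous version is (7) below.

### 2.3 Related approaches

The closest work is GD, whose proof adapts the testing method of Kleijn and van der Vaart (2012). We keep three of its ideas: writing $\tilde\pi_t$ as a weighted random walk, discarding paths that move appreciably within a block, and using the polynomial tail of the Student density for a lower bound. GD need this lower bound to hold with high probability in a single block. For unbounded $\Theta$, this is what leads to their Lemma 1, Assumption 6 and Condition 4. Chen et al. (2024) extend the approach to state-space models, for a compact $\Theta$ and kernels truncated to $\Theta$. We know of no proof besides that of GD which covers the unbounded case.

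The other tools are classical. The covering in Lemma 1 is a variant of that of Wald (1949). Small fractional moments of likelihood ratios are standard under misspecification (Kleijn and van der Vaart, 2006; Ramamoorthi et al., 2015), and the Cauchy–Schwarz step in Lemma 3 is used for ordinary posterior distributions by Sriram and Ramamoorthi (2014). Solving a random recursion by looking backwards in time goes back to Loynes (1962); see Brandt (1986) for the affine case. What is added here is the reduction to such a recursion, together with a moment bound that remains useful at the very start of a block.

## 3 Theoretical analysis of the sequence $(\tilde\pi_t)_{t\ge1}$

### 3.1 Assumptions on the statistical model

The first assumption is a weaker form of Assumption 4 of GD.

**Assumption 1.** There are Borel sets $A_\star,\tilde A_\star\subseteq\mathbb R^d$ such that $A_\star$ lies in the interior of $\tilde A_\star$, the set $K=\tilde A_\star\cap\Theta$ is compact, and the following hold.

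1. At least one of these inequalities is satisfied:
   - (a) $\mathbb E(\sup_{\theta\notin A_\star}\log f_\theta)<\ell_\star$;
   - (b) $\sup_{\theta\notin A_\star}\mathbb E(f_\theta/f_{\theta_\star})<1$;
   - (c) $\log\sup_{\theta\notin A_\star}\mathbb E(f_\theta)<\ell_\star$.
2. Almost surely, $\theta\mapsto f_\theta(Y_1)$ is positive and continuous on $K$. Moreover $\mathbb E(\omega_\rho)<\infty$ for some $\rho>0$, where
$$
\omega_\rho=\sup\big\{|\log(f_{\theta'}/f_\theta)|:\ \theta,\theta'\in K,\ \|\theta-\theta'\|<\rho\big\}.
$$

**Remark 1.** Necessarily $\theta_\star\in A_\star$. Otherwise (a) and (b) would clearly fail, and (c) would fail by Jensen's inequality.

The second assumption is Assumption 5 of GD.

**Assumption 2.** At least one of $\mathbb E(\sup_{\theta\in\Theta}\log f_\theta)$, $\sup_{\theta\in\Theta}\mathbb E(f_\theta/f_{\theta_\star})$ and $\sup_{\theta\in\Theta}\mathbb E(f_\theta)$ is smaller than $+\infty$.

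The last assumption is not listed separately in GD, but it follows from their Assumption 4 (see Section 3.3) and is used in the proof of their Lemma 4.

**Assumption 3.** $\theta_\star$ is an interior point of $\Theta$.

**Remark 2.** Some condition of this kind is unavoidable. Take $\Theta=\{0\}\cup[1,2]$, let $f_\theta$ be the $\mathcal N_1(\theta,1)$ density and let $Y_1\sim\mathcal N_1(0,1)$. Then $\theta_\star=0$, while every $\tilde\pi_t$ is carried by $[1,2]$.

### 3.2 Main result

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that, as $p\to\infty$,*
$$
\frac{\log h_{t_{p-1}}}{n_p}\to0,\qquad n_p\sum_{i=t_{p-1}+1}^{t_p-1}h_i^2\to0. \tag{2}
$$
*Then $\tilde\pi_t\Rightarrow\delta_{\{\theta_\star\}}$ in $\mathbb P$-probability.*

### 3.3 Application of Theorem 1

**The theorem of GD.** Theorem 1 of GD has the same conclusion, under their Assumptions 1–6 and Conditions 1–4. We check that these imply our hypotheses. Their Condition 1 is (2) and their Assumption 5 is our Assumption 2. Their Assumption 4 is our Assumption 1, except that the positivity of $f_\theta$ and the condition on $\omega_\rho$ are replaced by
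$$
\mathbb E\Big[\sup_{\theta\in K,\ \|v\|<\tilde\delta}\{\log(f_{\theta+v}/f_\theta)\}^2\Big]<\infty\quad\text{for some }\tilde\delta>0, \tag{3}
$$
with the same convention that $f_\theta\equiv0$ off $\Theta$. The ratios in (3) presuppose positivity on $K$, and (3) gives $\mathbb E(\omega_{\tilde\delta})<\infty$. Since $\theta_\star\in K$ by Remark 1, the supremum in (3) is infinite unless $B_{\tilde\delta}\subseteq\Theta$, so Assumption 3 holds too.

Hence Theorem 1 contains the theorem of GD. Their Assumptions 1, 2, 3 and 6 and their Conditions 2, 3 and 4 are not needed.

**Polynomial learning rates.** If $h_t=t^{-\alpha}$, the second expression in (2) is at most $(n_pt_{p-1}^{-\alpha})^2$. This gives the following corollary.

**Corollary 1.** *Let $h_t=t^{-\alpha}$ with $\alpha>0$, and suppose that $n_p/\log t_{p-1}\to\infty$ and $n_p/t_{p-1}^{\alpha}\to0$. Then, under Assumptions 1–3, $\tilde\pi_t\Rightarrow\delta_{\{\theta_\star\}}$ in $\mathbb P$-probability.*

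In Corollary 1 of GD the assumptions on the model become stronger as $\alpha$ decreases when $\Theta$ is unbounded. Here they do not depend on $\alpha$.

## 4 Future work

Like the result of GD, Theorem 1 concerns the exact distributions $\tilde\pi_t$. It gives no rate of concentration and says nothing about their approximation with a fixed number of particles. It would also be useful to know which conditions on the shape of $\Theta$ allow $\theta_\star$ to lie on its boundary.

## A Appendix: Proofs

### A.1 Roadmap

Three lemmas are stated in Section A.2. Theorem 1 is deduced from them in Section A.3, and they are proved in Section A.4. Throughout, the hypotheses of Theorem 1 are in force, $\epsilon>0$ is fixed and $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

### A.2 Preliminary results

We say that an integrable function $g$ *controls* a set $A\subseteq\mathbb R^d$ if
$$
\mathbb E(f_\theta e^{-g})\le1\quad\text{for all }\theta\in A.
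$$
This notion lets us treat the alternatives in Assumptions 1 and 2 together. The first lemma contains all that we need to know about the model.

**Lemma 1.** *There exist open sets $A_0=\mathbb R^d,A_1,\dots,A_J$, controlled respectively by $g_0,g_1,\dots,g_J$, integrable functions $g$ and $u$, and constants $r\in(0,\epsilon/2)$ and $a\in(0,1/2)$ such that:*

1. *for each $\theta\in V_\epsilon$, the ball $B_r(\theta)$ is contained in one of $A_1,\dots,A_J$;*
2. *$\kappa_j:=\{\mathbb E(e^{2a(g_j-g)})\}^{1/2}$ is finite for $j=0$ and smaller than $1$ for $j\ge1$;*
3. *$\mathbb E(u)>0$ and, almost surely, $f_\theta(Y_1)e^{-g(Y_1)}\ge e^{u(Y_1)}$ for all $\theta\in B_{2r}$.*

We fix these objects and put $\kappa=\max_{j\ge1}\kappa_j<1$ and $\bar\kappa=1\vee\kappa_0$.

When working in the $p$th block we write $s=t_{p-1}$. With the observations held fixed, let $\mathbf P_p$ be the law of the random walk $(\theta_i)_{i=s}^{t_p}$ that starts from $\theta_s\sim\tilde\pi_s$ and has independent increments $\theta_{i+1}-\theta_i\sim\mu_i$. Let $\mathbf E_p$ be the corresponding expectation. Note that $\mathbf P_p$ depends only on $Y_1,\dots,Y_s$. For $s<t\le t_p$, iterating (1) gives
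$$
\tilde\pi_t(A)=\frac{\mathbf E_p\{L_t\mathbb 1_A(\theta_t)\}}{\mathbf E_p(L_t)},\qquad L_t=\prod_{i=s+1}^tf_{\theta_i}(Y_i)e^{-g(Y_i)}, \tag{4}
$$
because the factors $e^{-g(Y_i)}$ cancel in the ratio.

Consider the events
$$
D_p=\Big\{\max_{s<i\le k\le t_p}\|\theta_k-\theta_i\|\ge r\Big\},\qquad G_p=\{\theta_{s+1}\in B_r\}\setminus D_p,
$$
and set $\Delta_p=\mathbf P_p(D_p)$ and $Q_p=\mathbf P_p(G_p)$. The event $D_p$ involves only the Gaussian increments, so $\Delta_p$ is deterministic. On $G_p$, all of $\theta_{s+1},\dots,\theta_{t_p}$ lie in $B_{2r}\subset B_\epsilon$.

The second lemma contains all that we need to know about the random walk.

**Lemma 2.** *We have $\Delta_p^{1/n_p}\to0$. In addition, there is a constant $c>0$ such that, for all large $p$, we have $Q_p>0$ and*
$$
Q_p\ge c\,h_s^\nu\,\tilde\pi_s(B_\epsilon),\qquad Q_p\ge(1-\Delta_p)\,\mu_s\{B_{r/2}(0)\}\,\tilde\pi_s(B_{r/2}). \tag{5}
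$$

The third lemma bounds the numerator $N_t=\mathbf E_p\{L_t\mathbb 1_{V_\epsilon}(\theta_t)\}$.

**Lemma 3.** *For all $p\ge1$ and $s<t\le t_p$,*
$$
\mathbb E(N_t^a\mid\mathcal F_s)\le J\kappa^{t-s}(1-Q_p)^a+\bar\kappa^{\,n_p}\Delta_p^a.
$$

### A.3 Proof of Theorem 1

Let $S_{k,t}=\sum_{i=k+1}^tu(Y_i)$ and $\Xi_t=\max_{0\le k\le t}e^{-S_{k,t}}$. Reversing the order of $Y_1,\dots,Y_t$ shows that $\Xi_t$ has the same law as $\max_{0\le k\le t}e^{-S_{0,k}}$. Since $\mathbb E(u)>0$, the strong law of large numbers gives $\sup_{k\ge0}e^{-S_{0,k}}<\infty$ almost surely. Hence $(\Xi_t)_{t\ge1}$ is bounded in probability.

Let $p$ be large and $s<t\le t_p$. On $G_p$ we have $\theta_t\in B_\epsilon$ and, by part 3 of Lemma 1, $L_t\ge e^{S_{s,t}}$. By (4), it follows that $\tilde\pi_t(B_\epsilon)>0$ and
$$
\tilde\pi_t(V_\epsilon)\le R_t:=\frac{\tilde\pi_t(V_\epsilon)}{\tilde\pi_t(B_\epsilon)}\le\frac{N_t\,e^{-S_{s,t}}}{Q_p}. \tag{6}
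$$

**Step 1: the ends of the blocks.** Since $1/\tilde\pi_s(B_\epsilon)=1+R_s$, inserting the first bound of (5) into (6) yields
$$
R_{t_p}\le\xi_p\,e^{-S_{t_{p-1},t_p}}\,(1+R_{t_{p-1}}),\qquad \xi_p:=\frac{N_{t_p}}{c\,h_{t_{p-1}}^\nu}. \tag{7}
$$
The variable $\xi_p$ is $\mathcal F_{t_p}$-measurable and, by Lemma 3,
$$
\mathbb E(\xi_p^a\mid\mathcal F_{t_{p-1}})\le\eta_p:=\frac{J\kappa^{n_p}+\bar\kappa^{\,n_p}\Delta_p^a}{(c\,h_{t_{p-1}}^\nu)^a}.
$$
We have $\Delta_p^{1/n_p}\to0$ by Lemma 2 and $h_{t_{p-1}}^{1/n_p}\to1$ by (2). Thus $\eta_p^{1/n_p}\to\kappa<1$, and so $\eta_p\to0$.

Choose $p_0$ such that (6), (7) and $\eta_p\le1/2$ hold for all $p\ge p_0$. For $p>p_0$, iterating (7) gives
$$
R_{t_p}\le(1+R_{t_{p_0}})\,\Xi_{t_p}\,Z_p,\qquad Z_p:=\sum_{k=p_0+1}^p\xi_k\xi_{k+1}\cdots\xi_p.
$$
By the subadditivity of $x\mapsto x^a$ and successive conditioning,
$$
\mathbb E(Z_p^a)\le\sum_{k=p_0+1}^p\eta_k\eta_{k+1}\cdots\eta_p\le2\eta_p\to0.
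$$
As $R_{t_{p_0}}$ is almost surely finite and $\Xi_{t_p}$ is bounded in probability, we conclude that $\tilde\pi_{t_p}(V_\epsilon)\to0$ in probability.

**Step 2: all times.** The conclusion of Step 1 holds for every $\epsilon>0$, so $\tilde\pi_{t_p}(B_{r/2})\to1$ in probability. Since $h_t\to0$, the second bound of (5) then shows that $Q_p\to1$ in probability. By Lemma 3 and bounded convergence,
$$
\max_{t_{p-1}<t\le t_p}\mathbb E(N_t^a)\le J\,\mathbb E\{(1-Q_p)^a\}+\bar\kappa^{\,n_p}\Delta_p^a\to0.
$$
Thus $N_t\to0$ in probability as $t\to\infty$. With $p$ the index of the block containing $t$, (6) gives $\tilde\pi_t(V_\epsilon)\le N_t\,\Xi_t/Q_p\to0$ in probability. $\square$

### A.4 Proofs of the preliminary results

#### A.4.1 Proof of Lemma 1

By Assumption 1.1, $\mathbb R^d\setminus A_\star$ is controlled by a function $g_1$ with $\mathbb E(g_1)<\ell_\star$. Indeed, in cases (a), (b) and (c) we can take respectively
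$$
g_1=(-M)\vee\sup_{\theta\notin A_\star}\log f_\theta,\qquad g_1=\log f_{\theta_\star}-\gamma,\qquad g_1\equiv\ell_\star-\gamma,
$$
with $M$ large and $\gamma>0$ small. Likewise, by Assumption 2, $\mathbb R^d$ is controlled by one of $0\vee\sup_{\theta\in\Theta}\log f_\theta$, $\log f_{\theta_\star}+M$ and the constant $M$, for $M$ large. We call this function $g_0$. Note also that $\mathbb E(\omega_\rho)\to0$ as $\rho\to0$, by uniform continuity on $K$ and dominated convergence.

*Part 1.* Call a set *good* if it is controlled by a function whose mean is smaller than $\ell_\star$. The open set $A_1=\mathbb R^d\setminus K$ is controlled by $g_1$, because each of its points lies outside $A_\star$ or outside $\Theta$. Hence $A_1$ is good.

Now let $\theta\in K\setminus B_\epsilon$ and let $\rho>0$ be small. For all $\theta'\in K\cap B_\rho(\theta)$ we have $f_{\theta'}\le e^{\omega_\rho}f_\theta$. There are two cases.

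- If $\theta\notin A_\star$, then $g_1$ controls both $\{\theta\}$ and $A_1$. Hence $g_1+\omega_\rho$ controls $B_\rho(\theta)$.
- If $\theta\in A_\star$, then $B_\rho(\theta)\cap\Theta\subseteq K$. Hence $\{(-M)\vee\log f_\theta\}+\omega_\rho$ controls $B_\rho(\theta)$. Since $\ell(\theta)<\ell_\star$, the term in braces has mean smaller than $\ell_\star$ for $M$ large.

In both cases $B_\rho(\theta)$ is good for $\rho$ small enough. Finitely many such balls $A_2,\dots,A_J$ cover the compact set $K\setminus B_\epsilon$, so that $A_1,\dots,A_J$ cover $\mathbb R^d\setminus B_\epsilon$. Let $g_2,\dots,g_J$ be the corresponding controls.

The points of $\mathbb R^d\setminus B_\epsilon$ at distance at most $1$ from $K$ form a compact set, to which we apply Lebesgue's number lemma. Every other point $\theta$ of $\mathbb R^d\setminus B_\epsilon$ satisfies $B_1(\theta)\subseteq A_1$. Hence part 1 holds for all small $r$.

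*Part 2.* Pick $m$ such that $\max_{j\ge1}\mathbb E(g_j)<m<\ell_\star$, and let
$$
g=\max(m,\ g_0-T,\ \dots,\ g_J-T).
$$
By dominated convergence we can fix $T>0$ so large that $\mathbb E(g)<\ell_\star$. Then $g_j-g\le T$ for every $j$, so all the $\kappa_j$ are finite. For $j\ge1$, dominated convergence, with bound $e^T|g_j-g|$, gives
$$
\lim_{b\downarrow0}\mathbb E\Big(\frac{e^{b(g_j-g)}-1}{b}\Big)=\mathbb E(g_j-g)\le\mathbb E(g_j)-m<0.
$$
Hence part 2 holds for $a$ small enough.

*Part 3.* By Remark 1 and Assumption 3, $B_{2r}\subseteq K$ for small $r$. Take $r$ so small that also $\mathbb E(\omega_{2r})<\ell_\star-\mathbb E(g)$. Then $u=\log f_{\theta_\star}-\omega_{2r}-g$ has the required properties. $\square$

#### A.4.2 Proof of Lemma 2

Let $v_p=\sum_{i=s+1}^{t_p-1}h_i^2$. For $s<i<k\le t_p$, each coordinate of $\theta_k-\theta_i$ is a centred Gaussian variable with variance at most $\|\Sigma\|v_p$, where $\|\Sigma\|$ is the spectral norm. A union bound gives
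$$
\Delta_p\le2d\,n_p^2\exp\Big(-\frac{r^2}{2d\|\Sigma\|v_p}\Big).
$$
Since $n_pv_p\to0$ by (2), we obtain $\Delta_p^{1/n_p}\to0$.

Under $\mathbf P_p$ the event $D_p$ is independent of $\theta_{s+1}$, so
$$
Q_p=(1-\Delta_p)\,(\mu_s*\tilde\pi_s)(B_r).
$$
The second bound in (5) follows from the triangle inequality. For the first, take $p$ so large that $\Delta_p\le1/2$ and $h_s\le1$. Up to a constant factor that does not depend on $p$, the density of $\mu_s$ at $x$ is
$$
h_s^\nu\,\big(h_s^2+x^\top\Sigma^{-1}x/\nu\big)^{-(\nu+d)/2}.
$$
It is positive everywhere, so $Q_p>0$. On $\{\|x\|\le2\epsilon\}$ it is at least a positive constant times $h_s^\nu$. Every jump from $B_\epsilon$ to $B_r$ has length at most $2\epsilon$, and the first bound in (5) follows. $\square$

#### A.4.3 Proof of Lemma 3

Let $C_0=D_p$ and, for $j\ge1$, let $C_j=\{\theta_{s+1},\dots,\theta_t\in A_j\}\setminus G_p$. A path with $\theta_t\in V_\epsilon$ is not in $G_p$. If it is not in $D_p$ either, then $\theta_{s+1},\dots,\theta_t$ all lie in $B_r(\theta_t)$, and the path belongs to one of $C_1,\dots,C_J$ by part 1 of Lemma 1. Therefore $N_t\le\sum_{j=0}^JW_jH_j$, where
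$$
W_j=\mathbf E_p\Big\{\mathbb 1_{C_j}\prod_{i=s+1}^tf_{\theta_i}(Y_i)e^{-g_j(Y_i)}\Big\},\qquad H_j=\prod_{i=s+1}^te^{(g_j-g)(Y_i)}.
$$

On $C_j$ the points $\theta_{s+1},\dots,\theta_t$ lie in $A_j$, which is controlled by $g_j$. The observations $Y_{s+1},\dots,Y_t$ are i.i.d. and independent of $\mathcal F_s$, so Tonelli's theorem gives $\mathbb E(W_j\mid\mathcal F_s)\le\mathbf P_p(C_j)$. Using in turn the subadditivity of $x\mapsto x^a$, the Cauchy–Schwarz inequality and Jensen's inequality (recall that $2a<1$), we obtain
$$
\mathbb E(N_t^a\mid\mathcal F_s)\le\sum_{j=0}^J\mathbb E(W_j^{2a}\mid\mathcal F_s)^{1/2}\,\mathbb E(H_j^{2a})^{1/2}\le\sum_{j=0}^J\mathbf P_p(C_j)^a\,\kappa_j^{t-s}.
$$
The result follows, since $\mathbf P_p(C_0)=\Delta_p$ and $\mathbf P_p(C_j)\le1-Q_p$ for $j\ge1$. $\square$
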